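# Sparse Reparametrizations of Bethe and Concave Free Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference shrinks a concave free energy by rescaling potentials and counting numbers, provided the model has symmetry. Mladenov and Kersting asked whether the Bethe energy, and energies in general, have useful reparametrizations at least in an approximate sense. We show that they do, without symmetry, when size is measured in factors.

Take any binary pairwise model on $n$ variables with finite potentials and nonnegative factor counting numbers. A randomized algorithm rescales it in nearly linear time so that $\widetilde O(n/\varepsilon^2)$ factors survive. Here $\widetilde O$ hides logarithms of the model size, of $1/\varepsilon$ and of the range of the counting numbers. The interaction term of the free energy, written in Ising form, is preserved within a factor $1-\varepsilon$, simultaneously for all node beliefs, all unary evidence and all temperatures. Certificates of concavity and upper bounds on the log-partition function carry over.

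The result extends to any fixed arity and domain size when the positive costs within each factor have bounded ratio and the zeros satisfy a condition that we call rigidity. For pairwise costs, and for Boolean formulas that do not split into independent conjuncts, rigidity is also necessary. Without it, some models need $\Omega(n^2)$ factors.

## 1 INTRODUCTION

Variational inference replaces the computation of marginals by the optimization of a free energy [26]. The Bethe energy, the tree-reweighted (TRW) energy and the concave energies behind convergent message passing [12, 13] all have one term per factor. Their solvers store and update messages for each such term. In relational models and fully connected random fields, the factors can greatly outnumber the variables.

Lifted variational inference removes this cost when the model is symmetric [6]. Mladenov and Kersting [24] showed that a pairwise concave energy with an equitable partition can be replaced by an energy of a smaller model. Their construction rescales the counting numbers together with the potentials, so an existing solver runs on the result unchanged. However, evidence can destroy the partition, and their averaging argument needs concavity. They close by asking whether the Bethe energy and general energies have nontrivial reparametrizations that speed up optimization, if only approximately.

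We answer this question by applying their rescaling to a carefully chosen sample of factors. Throughout, potentials are finite, factor counting numbers are nonnegative, and arity and domain size are fixed. We show the following.

**a)** Suppose the costs are rigid and have bounded spread (Definition 5). Then $\widetilde O(n/\varepsilon^2)$ factors preserve the interaction term within a factor $1-\varepsilon$, at all beliefs and temperatures. This covers all binary pairwise models in Ising form and all ferromagnetic Potts models, with arbitrary graphs and coupling strengths.

**b)** Concavity is not required. When the usual certificate of concavity exists, the smaller model inherits it.

**c)** For pairwise costs and for indecomposable Boolean formulas, rigidity separates nearly linear size from at least quadratic size. The lower bound applies to arbitrary data structures.

Earlier work on approximate lifting moves a model to a nearby symmetric one [22, 25], so the compression depends on how close to symmetric the model is. Vertex sampling estimates the free energy of dense models with additive error [14]. Closest to our work is sparsification, which is known for cuts [3, 4], hypergraph cuts [8, 18] and constraint satisfaction problems [5, 7, 11, 19]. In particular, Butti and Živný [7] classified pairwise 0/1 costs.

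Those results concern integral assignments. They do not in general carry over to free energies, in which every factor chooses its own coupling of the node beliefs. Section 6 gives a counterexample. Continuous sparsifiers are known for sums of norms and for functions of linear forms [15, 16], but Bethe factor terms are in general neither. Generic coreset bounds [9] multiply total sensitivity by dimension, and both can be of order $n$ here.

We first recall the necessary background. Section 3 proves the main theorem, and Section 4 applies it to optimization. Section 5 proves the lower bounds. We give some examples before concluding.

## 2 BACKGROUND

**Variational Inference in MRFs.** A model $G$ has $n\ge2$ variables with $q$ states each, unary potentials $\theta_i$, and $m$ factors of arity between 2 and $r$. We write factor potentials as $\theta_\alpha=-g_\alpha$ with finite **costs** $g_\alpha\ge0$, which is possible after adding constants. For counting numbers $c_i\in\mathbb R$ and $c_\alpha\ge0$ and a temperature $T\ge0$, the free energy is

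$$\sum_i\langle\theta_i,\mu_i\rangle-\sum_\alpha\langle g_\alpha,\mu_\alpha\rangle+T\sum_i c_iH(\mu_i)+T\sum_\alpha c_\alpha H(\mu_\alpha).$$

It is maximized over the local polytope. The Bethe energy has $c_\alpha=1$ and $c_i=1-|\mathrm{nb}(i)|$. Setting $T=0$ gives the MAP-LP. A **certificate of concavity** [13, 24] consists of numbers $c_{\alpha\alpha},c_{ii},c_{i\alpha}\ge0$ with

$$c_\alpha=c_{\alpha\alpha}+\sum_{i\in\alpha}c_{i\alpha},\qquad c_i=c_{ii}-\sum_{\alpha\ni i}c_{i\alpha}. \tag{1}$$

To compare models with different factors, we maximize out the factor beliefs. For distributions $x_1,\dots,x_k$ on $[q]$, let

$$f(g,c;x_1,\dots,x_k)=\min_\pi\ \langle g,\pi\rangle+c\,\mathrm{KL}(\pi\,\|\,x_1\otimes\dots\otimes x_k), \tag{2}$$

where $\pi$ ranges over their couplings. Put $t_i=c_i+\sum_{\alpha\ni i}c_\alpha$. As a function of the node beliefs $b$, the energy is $F=U-E$, where

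$$U(b)=\sum_i\big(\langle\theta_i,b_i\rangle+Tt_iH(b_i)\big),\qquad E(b)=\sum_\alpha f\big(g_\alpha,Tc_\alpha;(b_i)_{i\in\alpha}\big).$$

We call $E\ge0$ the **interaction term**. It does not depend on the unary potentials. Constants in $O(\cdot)$ may depend on $q$ and $r$.

**Edge Strengths.** Consider a multigraph on $N$ vertices with weights $w_e>0$. The strength $\kappa_e$ is the largest minimum-cut value of an induced subgraph containing $e$. A **strong set at level $\kappa>0$** is a connected component, with at least two vertices, of the edges with $\kappa_e\ge\kappa$. Write $\bar w_e=w_e/\kappa_e$.

**Lemma 1** (Benczúr and Karger [4]; Karger and Stein [17]).

*(a) An edge lies inside a strong set at level $\kappa$ exactly when $\kappa_e\ge\kappa$. The strong sets form a laminar family, so there are fewer than $N$ of them.*

*(b) We have $\sum_e\bar w_e\le N$. Under the weights $\bar w$, every strong set induces a graph with minimum cut at least 1.*

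*(c) Numbers $\tilde w_e\ge\bar w_e$ with $\sum_e\tilde w_e=O(N)$ can be computed in nearly linear time.*

*(d) In a graph with at most $N$ vertices and minimum cut at least 1, at most $2N^{2a}$ nonempty proper vertex sets have boundary weight at most $a$, for each integer $a\ge1$.*

**Definable Families.** A set is definable if it is described by a first-order formula over the reals with $+,\times,<$ and $\exp$. For fixed $q$ and $k$, the function in Eq. 2 is definable jointly in $g$, $c$ and the $x_j$. The next statement combines Wilkie's o-minimality theorem [28], Laskowski's theorem [21] and the Sauer–Shelah lemma. Macintyre and Sontag [23] used this combination in learning theory.

**Lemma 2.** *For every definable $D\subseteq\mathbb R^a\times\mathbb R^b$ there is a constant $d$ with the following property. For any $P_1,\dots,P_M\in\mathbb R^b$, the vector $(\mathbf 1[(\omega,P_l)\in D])_{l\le M}$ takes at most $(M+1)^d$ values as $\omega$ ranges over $\mathbb R^a$.*

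**Sampling.** Let the variables $s_\alpha$ be independent, with $s_\alpha=1/p_\alpha$ with probability $p_\alpha$ and $s_\alpha=0$ otherwise. We use Bernstein's inequality in the following form.

**Lemma 3.** *Suppose $\sum_\alpha|a_\alpha|\le A$, and $|a_\alpha|\le p_\alpha/\rho$ whenever $p_\alpha<1$. Then, for $0<\beta\le1$,*

$$\Pr\Big[\Big|\sum_\alpha(s_\alpha-1)a_\alpha\Big|>\beta A\Big]\le2e^{-\beta^2\rho A/3}.$$

Indeed, the terms are bounded by $1/\rho$ and have total variance at most $A/\rho$.

## 3 SPARSE REPARAMETRIZATIONS OF FREE ENERGIES

We begin with the two notions that the main theorem needs. The proof then splits every factor term into a function of one belief and a remainder that vanishes when the beliefs agree. These two parts are sampled for different reasons.

**Definition 4.** *The **reparametrization** with weights $s_\alpha\ge0$ is the model with the same unary potentials and*

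$$g'_\alpha=s_\alpha g_\alpha,\qquad c'_\alpha=s_\alpha c_\alpha,\qquad c'_i=c_i+\sum_{\alpha\ni i}(1-s_\alpha)c_\alpha .$$

*Factors with $s_\alpha=0$ are deleted. It is an **$\varepsilon$-reparametrization** if its interaction term satisfies*

$$(1-\varepsilon)E(b)\le E'(b)\le E(b)\qquad\text{for all }b\text{ and all }T\ge0 .$$

The numbers $t_i$, and hence $U$, do not change. Since Eq. 2 is homogeneous in $(g,c)$, the term of factor $\alpha$ is multiplied by $s_\alpha$.

**Definition 5.** *Two states at a position of a cost $g$ are **twins** if replacing one by the other never changes $g$. In particular, each state is its own twin. The cost is **rigid** if any two of its zeros that are twins at one position are twins at every position. Its **spread** is the ratio of its largest entry to its smallest positive entry.*

Equivalently, once twins are merged, distinct zeros of a rigid cost differ at every position. Some examples follow.

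- Up to unary terms and a constant, every binary pairwise potential has cost $w\,\mathbf 1[x\ne y]$ or $w\,\mathbf 1[x=y]$ with $w\ge0$. We call this its **Ising form**. It is rigid with spread 1.
- Every cost that vanishes exactly when all its arguments agree is rigid. This includes Potts costs and metrics.
- Every cost without zeros is rigid. Thus adding $\max g$ makes any nonzero cost rigid with spread at most 2. The guarantee then weakens to an additive error of $2\varepsilon\sum_\alpha\max g_\alpha$, after a known constant shift.

Moving terms between $U$ and $E$ changes the meaning of a relative error. All our statements refer to the costs as they are presented.

**Theorem 6** (Sparse reparametrizations). *Fix $q$ and $r$, and let $0<\varepsilon<1$. Suppose all costs are rigid with spread at most $K$, and all $c_\alpha\ge0$. Let $\Lambda$ be the ratio of the largest to the smallest positive $c_\alpha$, or 1 if there is none. Put $\ell=\log(2mnK\Lambda/\varepsilon)$.*

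*There is a randomized algorithm, using a nearly linear number of arithmetic operations, that with probability at least $1-1/n$ returns an $\varepsilon$-reparametrization with*

$$O\big(K^3\,n\,\ell^3/\varepsilon^2\big)$$

*factors. Given a certificate of concavity, it also returns a certificate for the new model, with $c'_{ii}\ge c_{ii}$.*

The bound does not depend on the magnitudes of the costs, which may vary arbitrarily between factors. For the Bethe energy, $\Lambda=1$. The hidden constant comes partly from Lemma 2, and we do not make it explicit.

**A Normal Form.** Put $w_\alpha=\max g_\alpha$. A factor with $w_\alpha=0$ contributes nothing to $E$, and we give it weight zero.

For any other factor, rigidity lets us number the twin classes at each position so that the zeros of the merged cost are

$$Z=\{(a,\dots,a):1\le a\le a_0\}$$

for some $0\le a_0\le q$. Extend the merged cost to $[q]^k$ by the value $w_\alpha$.

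Merging twins, and pushing the beliefs forward accordingly, leaves Eq. 2 unchanged. A coupling can be pushed forward, or pulled back by drawing each state independently from its belief conditioned on its twin class. Both operations preserve the expected cost. By data processing, neither increases the KL term.

The **type** of a factor consists of $k$, $a_0$ and the $k$ numbering maps. There are $O(1)$ types, so it suffices to treat one. Create $N=kn$ **slots** $(i,j)$, and let $x_{(i,j)}$ be the image of $b_i$ under the $j$th map. Each factor now acts on $k$ distinct slots. We prove our estimates for arbitrary distributions $x_u$ on the slots.

Write $f_\alpha(x)$ for the term of factor $\alpha$, suppressing $T$. Let $d$ be the total variation distance, and let $d_\alpha(x)=\max_{u,v\in\alpha}d(x_u,x_v)$.

**Lemma 7.** *For all $T$, $x$ and $x'$,*

$$|f_\alpha(x)-f_\alpha(x')|\le w_\alpha\sum_{u\in\alpha}d(x_u,x'_u),\qquad f_\alpha(x)\ge \frac{w_\alpha}{K}\,d_\alpha(x).$$

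*Proof.* For each $u$, choose a Markov kernel that maps $x_u$ to $x'_u$ and changes the state with probability $d(x_u,x'_u)$. Apply these kernels independently to an optimal coupling for $x$. By data processing, the KL term does not increase. The expected cost increases by at most $w_\alpha\sum_u d(x_u,x'_u)$. Exchanging $x$ and $x'$ gives the first claim.

Under any coupling, the states fail to be all equal with probability at least $d_\alpha(x)$. In that event the cost is at least $w_\alpha/K$. □

Let $u(\alpha)$ be the first slot of $\alpha$, and define

$$\varphi_\alpha(y)=f_\alpha(y,\dots,y),\qquad h_\alpha(x)=f_\alpha(x)-\varphi_\alpha(x_{u(\alpha)}).$$

A similar subtraction defines the Sinkhorn divergence [10]. The remainder $h_\alpha$ vanishes when its arguments agree. By Lemma 7, it is $2kw_\alpha$-Lipschitz with respect to $\max_u d(x_u,x'_u)$, and

$$0\le\varphi_\alpha(x_{u(\alpha)})\le(1+kK)f_\alpha(x). \tag{3}$$

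Put $\delta=\varepsilon/(6rK)$ and $\rho=C\ell/\delta^2$, where $C$ is a large constant. All sampling probabilities will be at least $1/m$, so $s_\alpha\le m$. "With high probability" means with failure probability at most $e^{-A\ell}$, where enlarging $C$ makes the constant $A$ as large as we wish.

**Sampling the Remainders.** Following the use of auxiliary graphs in [8, 18], replace each factor by a clique on its slots whose edges have weight $w_\alpha$. Parallel edges are kept distinct. Let $\kappa_\alpha$ be the smallest strength in the clique of $\alpha$, and put $\bar w_\alpha=w_\alpha/\kappa_\alpha$. Lemma 1(b) gives $\sum_\alpha\bar w_\alpha\le N$.

The clique edges of strength exactly $\kappa_\alpha$ connect all slots of $\alpha$. To see this, note that the components at a level just above $\kappa_\alpha$ split these slots into at least two groups. Every clique edge between different groups has strength $\kappa_\alpha$.

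For a labelling $z$ of a strong set $S$, let $\mathrm{cut}(z)$ be the $\bar w$-weight of the edges in $S$ whose ends have different labels. The preceding observation gives

$$\sum_{\alpha\subseteq S:\ z\text{ is not constant on }\alpha}\bar w_\alpha\le\mathrm{cut}(z). \tag{4}$$

We first treat finitely many labels, using the cut-counting argument of [4].

**Lemma 8.** *Fix a strong set $S$, a finite set $X$, and tables $a_\alpha:X^k\to[-1,1]$ that vanish on constant tuples. Let $0<\beta,\gamma\le1$. Suppose $p_\alpha\ge\min(1,\rho_0\bar w_\alpha)$, where $\rho_0\ge C_0\beta^{-2}\log(N|X|/\gamma)$ and $C_0$ is a large absolute constant. With probability at least $1-\gamma$, all $z\in X^S$ satisfy*

$$\Big|\sum_{\alpha\subseteq S}(s_\alpha-1)\,\bar w_\alpha\, a_\alpha(z_\alpha)\Big|\le\beta\,\mathrm{cut}(z).$$

*Proof.* Constant labellings satisfy the inequality. Any other labelling has $\mathrm{cut}(z)\ge1$. By Eq. 4 and Lemma 3, it violates the inequality with probability at most $2\exp(-\beta^2\rho_0\,\mathrm{cut}(z)/3)$.

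We count the nonconstant labellings with $\mathrm{cut}(z)\le t$, for an integer $t$. Each label class has boundary weight at least 1, and these weights sum to at most $2t$. Hence there are at most $2t$ classes, and their boundary weights, rounded up, sum to at most $4t$. There are at most $2^{4t}$ such sequences of positive integers. By Lemma 1(d), each sequence allows at most $2^{2t}N^{8t}$ choices of classes. The classes can be labelled in at most $|X|^{2t}$ ways.

The count is therefore $(N|X|)^{O(t)}$. A union bound over the ranges $t\le\mathrm{cut}(z)<t+1$, for $t\ge1$, proves the lemma. □

Beliefs form a continuum, and they can cluster at arbitrarily small scales around any point. The next lemma deals with this. Lemma 2 controls the location and size of the cluster, and randomly shifted grids, as in [2], control the beliefs within it.

**Lemma 9.** *Suppose $p_\alpha\ge\min(1,\rho\ell^2\bar w_\alpha)$. With high probability, for all $T$ and $x$,*

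$$\Big|\sum_\alpha(s_\alpha-1)h_\alpha(x)\Big|\le\delta\sum_\alpha w_\alpha d_\alpha(x).$$

*Proof.* For a strong set $S$, put $D_S=\sum_{e=uv\subseteq S}\bar w_e\,d(x_u,x_v)$. We show that, with high probability, all $S$, $T$ and $x$ satisfy

$$\Big|\sum_{\alpha\subseteq S}(s_\alpha-1)\frac{h_\alpha(x)}{\kappa_\alpha}\Big|\le\frac{\delta}{k^2}D_S. \tag{5}$$

To deduce the lemma, sum Eq. 5 over the strong sets at level $\kappa$ and integrate over $\kappa>0$. A factor occurs exactly for $\kappa\le\kappa_\alpha$, and an edge exactly for $\kappa\le\kappa_e$. The right side becomes $\delta k^{-2}\sum_{e=uv} w_e\,d(x_u,x_v)$, which is at most $\delta\sum_\alpha w_\alpha d_\alpha(x)$.

*a) Rescaling.* Let $R=\max_{u,v\in S}\|x_u-x_v\|_\infty$. If $R=0$, both sides of Eq. 5 vanish. Otherwise, choose a coordinate whose range over $S$ has length $R$. Each threshold inside that range defines a cut of weight at least 1. Integrating over thresholds, and using $d\ge\|\cdot\|_\infty$, gives

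$$D_S\ge R.$$

Let $y$ be the belief of some slot in $S$, and write $x_u=y+R\xi_u$ with $\xi_u\in[-1,1]^q$. Let $\Pi$ be the Euclidean projection onto the simplex. For $\omega=(T,y,R)$, define on $(\mathbb R^q)^k$ the function

$$\hat h^\omega_\alpha(\xi_1,\dots,\xi_k)=\frac{h_\alpha\big(\Pi(y+R\xi_1),\dots,\Pi(y+R\xi_k)\big)}{w_\alpha R}.$$

It is $O(1)$-Lipschitz and vanishes on constant tuples. The left side of Eq. 5 equals

$$R\,\Big|\sum_{\alpha\subseteq S}(s_\alpha-1)\,\bar w_\alpha\,\hat h^\omega_\alpha(\xi_\alpha)\Big|.$$

*b) Few tables.* Choose an integer $1\le J=O(\ell)$ such that $\eta=2^{-J}\le\delta/(C_1mN)$, where $C_1$ is a large constant. Let $X=\eta\mathbb Z^q\cap[-2,1]^q$. On $X^k$, define

$$\bar h^\omega_\alpha=\eta\lfloor\hat h^\omega_\alpha/\eta\rfloor.$$

These tables have entries of size $O(1)$ and vanish on constant tuples.

The array $(\bar h^\omega_\alpha)_\alpha$ is determined by the answers to $O(m|X|^k/\eta)$ questions of the form "is $\hat h^\omega_\alpha(z)\ge t$?". All of them are instances of a single definable relation between $\omega$ and the point $(g_\alpha,c_\alpha,w_\alpha,z,t)$. That relation depends only on $q$ and $k$. By Lemma 2, only $e^{O(\ell)}$ different arrays occur as $\omega$ varies.

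*c) Scales.* For a shift $\tau\in\eta\mathbb Z^q\cap[0,1)^q$ and $0\le j\le J$, let

$$z^j_u=\tau+2^{-j}\lfloor2^j(\xi_u-\tau)\rfloor\in X.$$

The finest labelling $z^J$ does not depend on $\tau$. Given $\tau$, the label $z_u^j$ determines $z_u^{j-1}$. Consider the telescoping sum

$$\bar h^\omega_\alpha(z^J_\alpha)=\bar h^\omega_\alpha(z^0_\alpha)+\sum_{j=1}^J\Big(\bar h^\omega_\alpha(z^j_\alpha)-\bar h^\omega_\alpha(z^{j-1}_\alpha)\Big).$$

Its $j$th term is a table evaluated at $z^j_\alpha$, which we extend by zero to labels that cannot occur. This table is bounded by $O(2^{-j})$ and vanishes on constant tuples. It is determined by the array, $\tau$ and $j$.

There are $e^{O(\ell)}$ choices of $S$, the array, $\tau$ and $j$, and this collection does not depend on the sample. Apply Lemma 8 to all of them, with $\beta=\delta/(C_1J)$ and $\log(1/\gamma)=O(\ell)$. It needs $\rho_0=O(\ell^3/\delta^2)$, which $\rho\ell^2$ supplies. Thus, with high probability, all $S$, $T$, $x$ and $\tau$ satisfy

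$$\Big|\sum_{\alpha\subseteq S}(s_\alpha-1)\,\bar w_\alpha\,\bar h^\omega_\alpha(z^J_\alpha)\Big|\le O(\beta)\sum_{j=0}^J2^{-j}\,\mathrm{cut}(z^j). \tag{6}$$

*d) Choosing the shift.* For uniform $\tau$, we have $\Pr[z^j_u\ne z^j_v]\le2^j\|z^J_u-z^J_v\|_1$. Moreover,

$$\sum_{e=uv\subseteq S}\bar w_e\|z^J_u-z^J_v\|_1\le\frac{2D_S}{R}+q\eta N\le\frac{3D_S}{R}.$$

Hence some shift makes the right side of Eq. 6 at most $O(\beta J)D_S/R$.

Replacing $\bar h^\omega_\alpha(z^J_\alpha)$ by $\hat h^\omega_\alpha(\xi_\alpha)$ changes the left side by at most $O(\eta)\sum_\alpha(s_\alpha+1)\bar w_\alpha=O(\eta mN)$. Since $D_S/R\ge1$, the total is $O(\delta/C_1)D_S/R$. This proves Eq. 5 when $C_1$ is large. □

**Sampling the Diagonal Terms.** Fix a slot $u$, and let $A_u=\{\alpha:u(\alpha)=u\}$. Order the factors in $A_u$ with $c_\alpha>0$ by nonincreasing $w_\alpha/c_\alpha$, and put

$$\sigma_\alpha=\frac{c_\alpha}{\sum_{\alpha'\le\alpha}c_{\alpha'}}.$$

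For a factor with $c_\alpha=0$, let $\sigma_\alpha$ be its share of the total $w$-weight of such factors in $A_u$. Apart from the first, each displayed ratio is at most the logarithm of the ratio of two consecutive partial sums. Therefore

$$\sum_{\alpha\in A_u}\sigma_\alpha\le2+\log(m\Lambda). \tag{7}$$

**Lemma 10.** *Suppose $p_\alpha\ge\min(1,\rho K\sigma_\alpha)$. With high probability, for all $u$, $T$ and $y$,*

$$\Big|\sum_{\alpha\in A_u}(s_\alpha-1)\varphi_\alpha(y)\Big|\le\delta\sum_{\alpha\in A_u}\varphi_\alpha(y).$$

*Proof.* Put $\Phi(w,c)=f(w\mathbf 1_{Z^c},Tc;y,\dots,y)$. This function is homogeneous of degree one and nondecreasing in both arguments. With $\Phi_\alpha=\Phi(w_\alpha,c_\alpha)$, the bound on the spread gives

$$\Phi_\alpha/K\le\varphi_\alpha(y)\le\Phi_\alpha .$$

If $c_\alpha>0$ and $\alpha'\le\alpha$, then

$$\Phi_{\alpha'}=c_{\alpha'}\Phi(w_{\alpha'}/c_{\alpha'},1)\ge(c_{\alpha'}/c_\alpha)\Phi_\alpha .$$

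Summing gives $\Phi_\alpha\le\sigma_\alpha\sum_{\alpha'\in A_u}\Phi_{\alpha'}$. For $c_\alpha=0$, the same inequality follows from $\Phi(w,0)=w\Phi(1,0)$. Thus $\varphi_\alpha(y)\le K\sigma_\alpha V$, where $V=\sum_{\alpha'\in A_u}\varphi_{\alpha'}(y)$.

We may assume $V>0$. Round each $\varphi_\alpha(y)/V$ down to a multiple of $\delta/(4m^2)$. Lemma 2, with parameters $(T,y,V)$, shows that only $e^{O(\ell)}$ rounded vectors occur. Each has sum at most 1 and entries at most $K\sigma_\alpha$. By Lemma 3 and a union bound, with high probability all of them have sampling error at most $\delta/2$, for every $u$. Since $\sum_\alpha(s_\alpha+1)\le2m^2$, rounding adds at most $\delta/2$. □

*Proof of Theorem 6.* If a certificate is given, define the loads $\lambda_{i\alpha}=c_\alpha-c_{i\alpha}\ge0$, so that $t_i=c_{ii}+\sum_{\alpha\ni i}\lambda_{i\alpha}$. Put

$$\lambda_\alpha=\sum_{i\in\alpha}\frac{\lambda_{i\alpha}}{\sum_{\alpha'\ni i}\lambda_{i\alpha'}},$$

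with $0/0=0$. Without a certificate, put $\lambda_\alpha=0$. For each type, compute the numbers in Lemma 1(c), and let $\tilde w_\alpha\ge\bar w_\alpha$ be their sum over the clique of $\alpha$. Sample with

$$p_\alpha=\min\Big\{1,\ \tfrac1m+\rho\big(\ell^2\tilde w_\alpha+K\sigma_\alpha+\lambda_\alpha\big)\Big\}.$$

Computing these probabilities requires only strength estimation and sorting. By Lemma 1(c) and Eq. 7, their sum is $O(\rho n(\ell^2+K\ell))=O(K^3n\ell^3/\varepsilon^2)$. A Chernoff bound gives the stated size with high probability.

By Lemmas 7, 9 and 10 and Eq. 3, summed over the types, the sampled interaction term differs from $E$ by at most

$$\delta KE+\delta(1+rK)E\le\tfrac{\varepsilon}{2}E$$

for all $b$ and $T$. By Lemma 3, with high probability every total load $\sum_\alpha\lambda_{i\alpha}$ grows by a factor of at most $1+\delta$.

Now divide all weights by $1+\varepsilon/2$. The result is an $\varepsilon$-reparametrization in which no total load has increased. With these final weights, the numbers

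$$c'_{\alpha\alpha}=s_\alpha c_{\alpha\alpha},\qquad c'_{i\alpha}=s_\alpha c_{i\alpha},\qquad c'_{ii}=t_i-\sum_{\alpha\ni i}s_\alpha\lambda_{i\alpha}\ \ge\ c_{ii}$$

satisfy Eq. 1 for the new model. For large $C$, the total failure probability is at most $1/n$. □

The slots allow a variable to occur at several positions of one factor. The approximation therefore also applies after restricting the beliefs to respect a partition, with $n$ replaced by the number of variable classes. In particular, it can follow the exact lifting of [24].

## 4 OPTIMIZATION BY REPARAMETRIZATION

The new model is an ordinary model with counting numbers, so any solver that accepts these can be applied to it. The belief of a deleted factor can be recovered from the node beliefs by solving Eq. 2. We now bound the error in the solution. Let $\Gamma=\max U-\max F\ge0$ be the amount by which the factors lower the optimum.

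**Corollary 11.** *Let $b'$ maximize the energy $F'$ of an $\varepsilon$-reparametrization, for any unary potentials and temperature. Then*

$$F(b')\le\max F\le\max F'\le F(b')+\frac{\varepsilon}{1-\varepsilon}\Gamma .$$

*If the original model has a certificate of concavity and $b^*$ maximizes $F$, then also*

$$T\sum_ic_{ii}\,\mathrm{KL}(b'_i\,\|\,b^*_i)\le\frac{\varepsilon}{1-\varepsilon}\Gamma .$$

*Proof.* We have $0\le F'-F\le\frac{\varepsilon}{1-\varepsilon}E'$ and $E'(b')=U(b')-\max F'\le\Gamma$. This proves the first claim.

Given a certificate, $F-T\sum_ic_{ii}H(b_i)$ is concave, because it is a partial maximum of a concave function. For $b^t=(1-t)b^*+tb'$ with $0<t<1$, we have

$$H(b^t_i)-(1-t)H(b_i^*)-tH(b'_i)\ge t\,\mathrm{KL}(b'_i\,\|\,b^t_i).$$

Therefore

$$0\ge F(b^t)-F(b^*)\ge t\big(F(b')-F(b^*)\big)+tT\sum_ic_{ii}\,\mathrm{KL}(b'_i\,\|\,b^t_i).$$

Divide by $t$, let $t\to0$, and use the first claim. □

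In particular, if $\max F$ is an upper bound on the log-partition function, as it is for TRW, then $\max F'$ is an upper bound for the *original* model. For the Bethe energy, the corollary reduces the size of the global optimization problem. That problem can still be nonconcave.

Relational models have few distinct weights. For binary pairwise models of this kind, we can remove both the logarithms and the randomness.

**Theorem 12** (Linear size). *Consider a binary pairwise model in Ising form with $c_\alpha\ge0$, in which $c_\alpha/w_\alpha$ takes at most $L$ values. An $\varepsilon$-reparametrization with $O(Ln/\varepsilon^2)$ factors can be found in deterministic polynomial time.*

*Proof.* Treat each ratio separately. Form a graph on the $2n$ literals, with one edge of weight $w_\alpha$ per factor. The edge joins $i$ to $j$ if the factor penalizes disagreement, and $i$ to $\neg j$ otherwise. Let $p_u$ be the belief that literal $u$ is true. Then

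$$E=\sum_{e=uv}w_e\,\psi(p_u,p_v),$$

where $\psi$ is Eq. 2 for the cost $\mathbf 1[x\ne y]$ and $c=Tc_\alpha/w_\alpha$.

By [3], we can deterministically reweight $O(n/\delta^2)$ edges so that all cuts are preserved within $1\pm\delta$. We show that any such reweighting preserves $E$ within $1\pm3\delta$. Taking $\delta=\varepsilon/6$ and dividing by $1+3\delta$ then proves the theorem.

The function $\psi$ is symmetric, with $\psi(p,0)=p$ and $\psi(p,1)=1-p$. It is also submodular, as is known for the Bethe energy [27]. For $c=0$, this follows from $\psi=|p-p'|$. For $c>0$ and interior beliefs, the optimal coupling is positive and satisfies $\pi_{00}\pi_{11}=e^{2/c}\pi_{01}\pi_{10}$. Implicit differentiation gives

$$\frac{\partial^2\psi}{\partial p\,\partial p'}=c\,\frac{(\pi_{00}\pi_{11})^{-1}-(\pi_{01}\pi_{10})^{-1}}{\sum_{x,y}\pi_{xy}^{-1}}\le0 .$$

Continuity extends submodularity to the boundary.

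Let $0=a_0<\dots<a_M=1$ include all the values $p_u$, and put

$$\nu_{st}=\psi(a_s,a_{t-1})+\psi(a_{s-1},a_t)-\psi(a_s,a_t)-\psi(a_{s-1},a_{t-1})\ge0 .$$

These numbers are symmetric, and telescoping gives $\sum_t\nu_{st}=2(a_s-a_{s-1})$. Let $\chi_s(e)$ indicate that $e$ crosses the cut $\{u:p_u\ge a_s\}$, and let $W_s$ be the weight of this cut. Telescoping in both indices gives

$$\psi(p_u,p_v)=\tfrac12\psi(p_u,p_u)+\tfrac12\psi(p_v,p_v)+\tfrac12\sum_{s,t}\nu_{st}\,\chi_s(e)\chi_t(e).$$

Summed over edges, the first two terms form a nonnegative combination of single-vertex cuts, with value at most $E$. Their error is at most $\delta E$.

For the last term, use $\chi_s\chi_t=\frac12(\chi_s+\chi_t-|\chi_s-\chi_t|)$. Here $|\chi_s-\chi_t|$ indicates the cut of the symmetric difference of the two threshold sets, which has weight at most $W_s+W_t$. The error of the last term is therefore at most

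$$\frac{\delta}{2}\sum_{s,t}\nu_{st}(W_s+W_t)=2\delta\sum_{e=uv}w_e|p_u-p_v|\le2\delta E.\qquad\square$$

For constant $L$, this size is optimal. On 0/1 beliefs, the interaction term of a ferromagnetic model is a cut function. Some graphs need $\Omega(n/\varepsilon^2)$ edges in every cut sparsifier when $\varepsilon>1/\sqrt n$ [1].

## 5 LIMITS OF REPARAMETRIZATION

We now show that rigidity cannot be dropped. Fix a cost $g$, and write $f_0=f(g,0;\cdot)$. An **obstruction** consists of a split of the positions into two nonempty parts, belief tuples $x,x'$ on the first part, and belief tuples $y,y'$ on the second, such that

$$f_0(x,y)=f_0(x,y')=0,\qquad a:=f_0(x',y)<f_0(x',y')=:a' .$$

**Lemma 13.** *Suppose $g$ has an obstruction, and put $\varepsilon_0=(a'-a)/(5a')$. There are models on $n$ variables, for arbitrarily large $n$, in which all costs equal $g$ and every $\varepsilon_0$-reparametrization has $\Omega(n^2)$ factors. Any data structure that determines $E$ at $T=0$ within a factor $1-\varepsilon_0$, for all beliefs, needs $\Omega(n^2)$ bits on some model with this cost.*

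*If the obstruction consists of point masses, both claims hold at any one fixed temperature, for any nonnegative factor counting numbers.*

*Proof.* Take $M$ disjoint left blocks of variables for the first part and $M$ right blocks for the second, so that $n=\Theta(M)$. Place a factor on every pair consisting of a left and a right block.

Give one left block $i$ the beliefs $x'$, and all other left blocks $x$. Let $m_i$ be the number of surviving factors at $i$, and $W$ their total weight. Giving every right block $y'$ shows that $a'W\ge(1-\varepsilon_0)a'M$. Next, give $y'$ only to the $m_i$ surviving neighbors of $i$, and $y$ to the rest. This shows that $a'W\le aM+(a'-a)m_i$. Together, these inequalities give $m_i\ge4M/5$ for every $i$.

For the second claim, let $M$ be even. The greedy construction of codes gives $2^{\Omega(M)}$ subsets of $[M]$ of size $M/2$ such that $|A\setminus B|\ge M/8$ for distinct members $A,B$. Connect each left block $i$ only to the right blocks in one such set $A_i$.

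For a member $A$ of the family, give block $i$ the beliefs $x'$ and the other left blocks $x$. Give the right blocks in $A$ the beliefs $y'$ and the others $y$. Then

$$E=a'M/2-(a'-a)|A_i\setminus A| .$$

An estimate within a factor $1-\varepsilon_0$ decides whether $A=A_i$. The data structure thus distinguishes $2^{\Omega(M^2)}$ models.

Finally, the KL term vanishes at point masses. There $E$ depends on neither the temperature nor the counting numbers. □

A Boolean formula on at least two variables has cost 0 on its set $Z$ of satisfying assignments and cost 1 elsewhere. Call it **indecomposable** if $Z$ is not a Cartesian product over a split of the positions into two nonempty parts.

**Theorem 14** (Dichotomy). *Fix a cost $g$ that is either (i) pairwise, over any finite domain, or (ii) an indecomposable Boolean formula of any arity. Consider models whose costs are positive multiples of $g$, with $c_\alpha\ge0$.*

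*If $g$ is rigid, all of them have $\varepsilon$-reparametrizations with $\widetilde O(n/\varepsilon^2)$ factors. Otherwise, both quadratic lower bounds of Lemma 13 hold. They hold at every fixed temperature in case (i), and at $T=0$ in case (ii).*

*In case (ii), $g$ is rigid exactly when $Z$ consists of two complementary assignments.*

*Proof.* The upper bound is Theorem 6.

*Case (i).* Suppose $g$ is not rigid. After possibly exchanging the two positions, there are states with $g(x,y)=g(x,y')=0$ for which $y$ and $y'$ are not twins. Thus $g(x',y)\ne g(x',y')$ for some $x'$. This is an obstruction made of point masses.

*Case (ii).* Indecomposability implies $|Z|\ge2$. Choose distinct $z,z'\in Z$ that differ on a smallest possible set $D$ of positions. If $D$ contains all positions, then $Z=\{z,z'\}$ and $g$ is rigid.

Otherwise, let $S$ be the complement of $D$, and suppose the split $(S,D)$ has no obstruction. Then any two columns $f_0(\cdot,y)$ and $f_0(\cdot,y')$ with a common zero are equal. Let $\bar y$ be the tuple of uniform beliefs on $D$. The columns of $z_D$, $z'_D$ and $\bar y$ share the zero $z_S$, so they coincide.

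Take any $v\in Z$. Mixing $v_D$ equally with its complement shows that $f_0(v_S,\bar y)\le1/2$. Hence $g(v_S,z_D)$ and $g(v_S,z'_D)$ are at most $1/2$, so both are zero. The columns of $v_D$ and $z_D$ now share the zero $v_S$. They are therefore equal, which gives $(z_S,v_D)\in Z$. By minimality of $D$, we have $v_D\in\{z_D,z'_D\}$.

It follows that $Z$ is the product of its projection to $S$ and $\{z_D,z'_D\}$. This contradicts indecomposability, so an obstruction exists. By Lemma 13 and Theorem 6, $g$ is then not rigid. □

## 6 ILLUSTRATION

We illustrate the results analytically. We have not run experiments.

**Evidence.** Take the complete graph model of [24], and give every variable a different unary potential. The coarsest equitable partition is then discrete, so exact lifting keeps all $\Theta(n^2)$ factors. Theorem 12 reduces the Bethe energy to $O(n/\varepsilon^2)$ factors, and the same factors serve every choice of evidence. Likewise, Theorem 6 reduces fully connected Potts models with arbitrary positive weights [20] and a fixed number of labels to $\widetilde O(n/\varepsilon^2)$ factors. Models that already have $O(n)$ factors gain nothing from these bounds.

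**Counting numbers must be rescaled.** Give the complete graph the costs $\mathbf 1[x\ne y]$, Bethe counting numbers, $T=1$ and uniform beliefs. Each edge contributes $\log\big(2/(1+e^{-1})\big)>0$ to $E$. An edge with counting number 1 contributes at most $\log2$, however much its cost is scaled up. Reweighting the potentials alone therefore needs $\Omega(n^2)$ edges. The joint rescaling of [24] is essential.

**Sparsifying the model is not enough.** Systems of three-variable parity constraints have nearly linear sparsifiers on integral assignments [19]. This parity formula is indecomposable and has four satisfying assignments. By Theorem 14, some of these systems need $\Omega(n^2)$ factors to preserve their interaction term at $T=0$. A variational relaxation can thus be much harder to compress than the model it approximates.

## 7 CONCLUSIONS

We have shown that rescaling potentials together with counting numbers compresses free energies even without symmetry or concavity. For fixed arity and domain size, nonnegative factor counting numbers, and rigid costs of bounded spread, nearly linearly many factors preserve the interaction term at all beliefs and temperatures. Rigidity is the exact criterion for pairwise costs and for indecomposable Boolean formulas.

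Our reparametrizations keep all variables, and the guarantees concern the variational problem. They do not improve its accuracy as an approximation to the true marginals. Several questions remain open. One is to make the constant in Theorem 6 explicit and polynomial in the domain size. Another is whether the linear size of Theorem 12 holds for all rigid costs. A third is to extend the dichotomy to arbitrary costs of higher arity.
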